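# A Short Proof for Minimax Regret Ordered Median Location on Networks with Interval Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of one facility on a network with $n$ nodes and $m$ edges under the minimax regret criterion, when each weight of the ordered median objective is only known to lie in an interval. For the convex case, where these weights are also nonnegative and nondecreasing, Puerto, Rodríguez-Chía and Tamir obtained an $O(m^2n^6\log^4 n)$ algorithm from min-cost flows, parallel shortest paths and parametric search. We replace these tools by an explicit formula for the regret. Sorting, binary search and upper envelopes of lines then solve the convex case in $O(m^2n^5\log n)$ time on general graphs and in $O(n^5\log n)$ time on trees. For intervals without order constraints, we derive their $O(m^2n^4\log n)$ bound with no dynamic data structure.

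## 1 Introduction

When the data of an optimization problem are uncertain, a decision can be judged by its regret: the amount by which its cost exceeds the best cost in the scenario that occurs. The minimax regret approach selects a decision whose largest regret is as small as possible. See [8] for the general theory and [1] for a location model with uncertain demands.

In the model considered here, the uncertainty concerns the criterion itself. An ordered median function [10] sorts the weighted distances from the customers to the facility and multiplies the $i$-th smallest by a coefficient $\lambda_i$. The median, center and $k$-centrum objectives are all of this form. Puerto, Rodríguez-Chía and Tamir [12, 13] introduced the minimax regret problem in which $\lambda$ ranges over a given set, and gave strongly polynomial algorithms for several such sets.

Their principal result, Theorem 4 of [12], treats interval bounds together with the constraints $0\le\lambda_1\le\dots\le\lambda_n$. Its proof writes the regret against a fixed alternative location as a linear program and turns the dual into a min-cost flow problem. This is solved by a scaling algorithm, with sequential and parallel shortest path routines for networks of bounded tree-width. The location is then found by the parametric search of Megiddo [9] and Cole [2]. We know of no simpler published proof. Our comparisons refer to [12], since we have not been able to consult the full text of the journal version [13].

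We observe that this linear program has a closed-form value (Lemma 4). Cutting $\lambda$ into horizontal layers expresses the regret as a sum of at most $2n$ maxima of differences of $k$-centrum functions. The regret can therefore be constructed explicitly between consecutive equilibrium points, and an ordinary binary search tells us where to construct it. This proves Theorem 4 of [12] with a smaller bound, and likewise its counterpart for trees. We also reprove the bound of [12] for a box. Table 1 lists the results. We do not revisit the special algorithms of [12] for the trimmed mean and $k$-centrum families.

**Table 1.** Running times for interval $\lambda$-weights

| Model | Bound in [12] | This paper |
|---|---|---|
| No order constraints, general graph | $O(m^2n^4\log n)$ | the same (Theorem 1) |
| Convex, general graph | $O(m^2n^6\log^4 n)$ | $O(m^2n^5\log n)$ (Theorem 2) |
| Convex, tree | $O(n^6\log^4 n)$ | $O(n^5\log n)$ (Theorem 3) |
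| Convex, tree, identical node weights | $O(n^5\log^4 n)$ | $O(n^4\log n)$ (Theorem 3) |

Several ingredients are due to others. We take the subdivision of the edges and the reduction to finitely many alternative locations from [10, 12]. Writing a convex ordered median function as a nonnegative combination of $k$-centrum functions is standard [10], and thresholding is a familiar way to handle order constraints [6]. Lemma 4 is a special case, written in terms of linear objectives, of the Minkowski decomposition of marked order polyhedra; see Pegel [11] and Fang, Fourier and Pegel [4, Proposition 2.5]. Its one-layer case corresponds to the $k$-centrum formula in [12]. Our contribution is to apply this decomposition to the regret problem and to derive the elementary algorithms that follow. We prove all these ingredients directly.

Section 2 fixes the notation. Section 3 states the problem and shows how to minimize the regret on one cell of the subdivision. Section 4 treats the box. Section 5 contains the main result and is independent of Section 4.

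## 2 Notation

Let $G=(V,E)$ be a connected simple undirected graph with $V=\{v_1,\dots,v_n\}$, $n\ge2$, and $|E|=m$. Each edge $e$ is viewed as an interval $[0,l_e]$ with $l_e>0$. We write $A(G)$ for the set of all points on the edges and $d$ for the shortest path distance on $A(G)$. Node $v_i$ has a weight $w_i\ge0$. Running times count arithmetic operations and comparisons.

For $x\in A(G)$, let $d_{(1)}(x)\le\dots\le d_{(n)}(x)$ be the numbers $w_id(v_i,x)$ in sorted order. For $\lambda\in\mathbb R^n$ and $0\le k\le n$, the ordered median and $k$-centrum functions are

$$f_\lambda(x)=\sum_{i=1}^n\lambda_i\,d_{(i)}(x),\qquad S_k(x)=\sum_{i=n-k+1}^n d_{(i)}(x),$$

where $S_0=0$.

On an edge $e$ from $v_r$ to $v_s$ we have

$$w_id(v_i,x)=w_i\min\{d(v_i,v_r)+x,\ d(v_i,v_s)+l_e-x\},$$

so the graph of each weighted distance consists of one or two segments. Let $B(e)$ consist of the ends of $e$ and the breakpoints of these $n$ functions (the *bottleneck points*). Let $EQ(e)$ consist of $B(e)$ and the points of $e$ above which two non-collinear segments meet (the *equilibrium points*). Put $EQ=\bigcup_e EQ(e)$. Then

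$$|B(e)|\le n+2,\qquad |EQ(e)|=O(n^2),\qquad |EQ|=O(mn^2).$$

A *block* is a closed interval between consecutive points of $B(e)$, and a *cell* is a closed interval between consecutive points of $EQ(e)$. On a block, every weighted distance is linear. On a cell, two weighted distances either coincide or do not meet in the interior. Hence every $d_{(i)}$, $S_k$ and $f_\lambda$ is linear on a cell.

All our algorithms start by computing the distances between nodes, the sorted lists $EQ(e)$, and the values $d_{(i)}(y)$ and $S_k(y)$ for all $y\in EQ$. This takes $O(n^3+mn^2\log n+|EQ|\,n\log n)=O(mn^3\log n)$ time, which is within every bound in Table 1. Afterwards, the line representing $d_{(i)}$ or $S_k$ on a cell is available in constant time from its values at the two ends.

## 3 The Minimax Regret Problem

Given a nonempty compact set $\Lambda\subset\mathbb R^n$, we seek a point $x\in A(G)$ minimizing

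$$R(x)=\max_{\lambda\in\Lambda}\ \max_{y\in A(G)}\big(f_\lambda(x)-f_\lambda(y)\big).$$

Since $f_\lambda$ is linear on each cell, it attains its minimum in $EQ$. Therefore

$$R(x)=\max_{y\in EQ}R_y(x),\qquad\text{where}\quad R_y(x)=\max_{\lambda\in\Lambda}\big(f_\lambda(x)-f_\lambda(y)\big).\tag{1}$$

We use two textbook operations on continuous piecewise linear functions on an interval. Each function is stored as the ordered list of its pieces.

**Lemma 1.** *The maximum of $N$ linear functions has at most $N$ pieces. So does a sum of piecewise linear functions having $N$ pieces in total. Both can be constructed in $O(N\log N)$ time.*

*Proof.* For the maximum, insert the lines into a stack in order of slope, first removing from the top any lines that the new one makes redundant. Of parallel lines, keep only the highest. Each line enters and leaves at most once; this is the dual of the planar convex hull scan [3]. For the sum, sort all breakpoints and accumulate the changes of slope from left to right. ∎

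**Lemma 2.** *Suppose that on a cell the functions $R_y$, $y\in EQ$, are convex and piecewise linear, and are given with $N$ pieces in total. Then $R$ can be minimized on that cell in $O(N\log N)$ time.*

*Proof.* A convex piecewise linear function is the maximum of the lines extending its pieces. By (1), $R$ is thus the maximum of $N$ known lines on the cell. Construct it by Lemma 1, and compare its values at the breakpoints and the two ends. ∎

In every application below, $N$ is polynomial in $n$, so $\log N=O(\log n)$.

## 4 The Box Model

Let $\Lambda=\{\lambda: a_i\le\lambda_i\le b_i,\ i=1,\dots,n\}$, where $a_i\le b_i$ may have any sign. The coordinates can be optimized separately, so

$$R_y(x)=\sum_{i=1}^n\max\Big\{a_i\big(d_{(i)}(x)-d_{(i)}(y)\big),\ b_i\big(d_{(i)}(x)-d_{(i)}(y)\big)\Big\}.\tag{2}$$

In particular, $R_y$ is convex on every cell. In [12], the envelope of these functions is maintained along an edge with the data structure of Hershberger and Suri [5]. The following count shows that it can simply be recomputed in each cell.

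**Lemma 3.** *On an edge, the functions $d_{(1)},\dots,d_{(n)}$ have $O(n^2)$ maximal linear pieces in total.*

*Proof.* The graphs of the weighted distances are covered by at most $2n$ distinct lines. Call a point common to two of these lines a *vertex*. Each line contains fewer than $2n$ vertices, so the graph of each weighted distance contains fewer than $4n$.

Sorting preserves multiplicities, so a point of the plane lies on as many graphs of the $d_{(i)}$ as graphs of the weighted distances. Hence there are fewer than $4n^2$ incidences between vertices and graphs of the $d_{(i)}$. Every breakpoint of a $d_{(i)}$ gives such an incidence. ∎

Fix an edge $e$, and read the maximal pieces of the $d_{(i)}$ from the stored values in $O(n^3)$ time. For a given $y$, each piece of $d_{(i)}$ produces at most two pieces of the $i$-th term of (2). By Lemmas 1 and 3, $R_y$ has $O(n^2)$ pieces on $e$ and can be constructed in $O(n^2\log n)$ time. Cutting it at the points of $EQ(e)$ adds only $O(n^2)$ pieces.

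Over all $y\in EQ$ and all cells of $e$, we thus have $O(n^2|EQ|)$ pieces. Applying Lemma 2 to each cell minimizes $R$ on $e$ in a total of $O(n^2|EQ|\log n)$ time. Summing over the $m$ edges proves the following.

**Theorem 1.** *If $\Lambda$ is a box, a minimax regret location on a general graph can be found in $O(m^2n^4\log n)$ time.*

## 5 The Convex Model with Interval Weights

From now on, $\Lambda$ is the set

$$\Lambda_\le=\{\lambda:\ a_i\le\lambda_i\le b_i\ \text{ for all } i,\quad 0\le\lambda_1\le\dots\le\lambda_n\},$$

which we assume to be nonempty. Replacing $a_i$ by $\max\{0,a_1,\dots,a_i\}$ and $b_i$ by $\min\{b_i,\dots,b_n\}$ does not change it. We may therefore assume that $a$ and $b$ are nondecreasing and that $0\le a\le b$ coordinatewise.

### 5.1 A Formula for the Regret

Let $u^k=(0,\dots,0,1,\dots,1)\in\mathbb R^n$ have $k$ ones, so that $f_{u^k}=S_k$. For a nonnegative nondecreasing vector $\lambda$ and $t>0$, put $k_\lambda(t)=|\{i:\lambda_i\ge t\}|$. The $i$-th coordinate of $u^{k_\lambda(t)}$ equals $1$ exactly when $t\le\lambda_i$. Hence

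$$\lambda=\int_0^\infty u^{k_\lambda(t)}\,dt.\tag{3}$$

Let $0=t_0<t_1<\dots<t_p$, with $p\le2n$, be the distinct numbers among $0,a_1,\dots,a_n,b_1,\dots,b_n$. For $j=1,\dots,p$, define

$$\delta_j=t_j-t_{j-1},\qquad\alpha_j=k_a(t_j),\qquad\beta_j=k_b(t_j).$$

These numbers are computed once, in $O(n^2)$ time. On $(t_{j-1},t_j]$ we have $k_a=\alpha_j$ and $k_b=\beta_j$, and both functions vanish beyond $t_p$. So (3) gives

$$a=\sum_{j=1}^p\delta_ju^{\alpha_j},\qquad b=\sum_{j=1}^p\delta_ju^{\beta_j}.\tag{4}$$

**Lemma 4.** *For all $x,y\in A(G)$,*

$$R_y(x)=\sum_{j=1}^p\delta_j\max_{\alpha_j\le k\le\beta_j}\big(S_k(x)-S_k(y)\big).\tag{5}$$

*Proof.* Let $\lambda\in\Lambda_\le$. From $a\le\lambda\le b$ we get $k_a\le k_\lambda\le k_b$. By (3) and the linearity of $f_\lambda$ in $\lambda$,

$$f_\lambda(x)-f_\lambda(y)=\sum_{j=1}^p\int_{t_{j-1}}^{t_j}\big(S_{k_\lambda(t)}(x)-S_{k_\lambda(t)}(y)\big)\,dt.$$

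In the $j$-th integral $\alpha_j\le k_\lambda(t)\le\beta_j$, so the sum is at most the right side of (5).

Conversely, let $k_j$ attain the $j$-th maximum in (5), and put $\lambda=\sum_j\delta_ju^{k_j}$. This vector is nonnegative and nondecreasing because every $u^{k_j}$ is. Since $u^{\alpha_j}\le u^{k_j}\le u^{\beta_j}$, (4) gives $a\le\lambda\le b$. Thus $\lambda\in\Lambda_\le$, and $f_\lambda(x)-f_\lambda(y)$ equals the right side of (5). ∎

### 5.2 General Graphs

Three facts follow from the formula.

**Corollary 1.**

1. *If all weighted distances are convex along a path, then so are all $R_y$ and $R$. In particular, $R$ is convex on every block.*
2. *For $x\in EQ$, the value $R(x)$ and a point $y\in EQ$ attaining it in (1) can be computed in $O(n^2|EQ|)$ time.*
3. *The function $R$ can be minimized on a cell in $O(n^2|EQ|\log n)$ time.*

*Proof.* For part 1, $S_k$ is the maximum of all sums of $k$ weighted distances, so it is convex along the path. Formulas (5) and (1) preserve convexity.

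For part 2, evaluate (5) for each $y\in EQ$ from the stored values. It has at most $2n$ maxima of at most $n+1$ numbers each.

For part 3, each of these maxima is, on a cell, a maximum of at most $n+1$ lines. By Lemma 1, the convex function $R_y$ has $O(n^2)$ pieces there and can be constructed in $O(n^2\log n)$ time. Do this for every $y\in EQ$ and apply Lemma 2. ∎

**Lemma 5.** *The function $R$ can be minimized on a block in $O(n^2|EQ|\log n)$ time.*

*Proof.* Let $x_1<\dots<x_q$, with $q=O(n^2)$, be the points of $EQ$ in the block. Since $R$ is convex, the differences $R(x_{s+1})-R(x_s)$ are negative up to some index and nonnegative from then on. With $O(\log n)$ evaluations of $R$, binary search finds the first $s$ whose difference is nonnegative; take $s=q$ if there is none.

By convexity, $R(x)\ge R(x_s)$ for $x\le x_{s-1}$ and for $x\ge x_{s+1}$, whenever these points exist. So a minimizer lies in one of the at most two cells of the block that end at $x_s$. Parts 2 and 3 of Corollary 1 give the time bound. ∎

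There are $O(mn)$ blocks, and $|EQ|=O(mn^2)$. Applying Lemma 5 to every block and keeping the best point proves the main result.

**Theorem 2.** *If $\Lambda=\Lambda_\le$, a minimax regret location on a general graph can be found in $O(m^2n^5\log n)$ time.*

### 5.3 Trees

On a tree, every weighted distance is linear on each edge and convex along each path. Each edge is therefore a single block, and each $R_y$ is convex along each path by Corollary 1. We find the right edge by the usual centroid search [7], taking the direction from the maximizer in (1).

Let $v$ be a node, and let $y\in EQ$ satisfy $R_y(v)=R(v)$. If $R(v)=0$, then $v$ is optimal because $R\ge0$. Otherwise $y\ne v$, since $R_y(y)=0$. Let $T_v$ consist of $v$ and the component of $A(G)\setminus\{v\}$ containing $y$. For $x\notin T_v$, the path from $y$ to $x$ passes through $v$, so

$$0<R(v)=R_y(v)\le\max\{R_y(y),R_y(x)\}=\max\{0,R_y(x)\}.$$

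Hence $R(x)\ge R_y(x)\ge R(v)$. Consequently, if a subtree $T$ contains both $v$ and an optimal point, then $T\cap T_v$ contains an optimal point.

Start with $T=G$. While $T$ has $N\ge3$ nodes, find in linear time a centroid $v$ of $T$, that is, a node whose removal leaves components of at most $N/2$ nodes each. Stop if $R(v)=0$. Otherwise replace $T$ by $T\cap T_v$, which has at most $N/2+1$ nodes. After $O(\log n)$ evaluations of $R$, at most one edge remains, and Lemma 5 applies to it. The time after preprocessing is $O(n^2|EQ|\log n)$.

On any tree, $|EQ|=O(n^3)$. If all node weights equal $w$, the segments above an edge have slopes $\pm w$. Two non-collinear segments can then meet only above the midpoint of the path joining their two nodes, so $|EQ|=O(n^2)$. This proves our last result.

**Theorem 3.** *If $\Lambda=\Lambda_\le$, a minimax regret location on a tree can be found in $O(n^5\log n)$ time, and in $O(n^4\log n)$ time when all node weights are equal.*

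## References

1. Averbakh, I., Berman, O.: Minmax regret median location on a network under uncertainty. INFORMS J. Comput. 12, 104–110 (2000)
2. Cole, R.: Slowing down sorting networks to obtain faster sorting algorithms. J. ACM 34, 200–208 (1987)
3. de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry: Algorithms and Applications, 3rd edn. Springer (2008)
4. Fang, X., Fourier, G., Pegel, C.: The Minkowski property and reflexivity of marked poset polytopes. Electron. J. Combin. 27(1), P1.27 (2020). arXiv:1807.03970
5. Hershberger, J., Suri, S.: Off-line maintenance of planar configurations. J. Algorithms 21, 453–475 (1996)
6. Hochbaum, D.S., Queyranne, M.: Minimizing a convex cost closure set. SIAM J. Discrete Math. 16, 192–207 (2003)
7. Kariv, O., Hakimi, S.L.: An algorithmic approach to network location problems. I: The $p$-centers. SIAM J. Appl. Math. 37, 513–538 (1979)
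8. Kouvelis, P., Yu, G.: Robust Discrete Optimization and Its Applications. Kluwer (1997)
9. Megiddo, N.: Applying parallel computation algorithms in the design of serial algorithms. J. ACM 30, 852–865 (1983)
10. Nickel, S., Puerto, J.: Location Theory: A Unified Approach. Springer (2005)
11. Pegel, C.: The face structure and geometry of marked order polyhedra. arXiv:1610.01393
12. Puerto, J., Rodríguez-Chía, A.M., Tamir, A.: New results on minimax regret single facility ordered median location problems on networks. In: ESA 2007. LNCS, vol. 4698, pp. 230–240. Springer (2007)
13. Puerto, J., Rodríguez-Chía, A.M., Tamir, A.: Minimax regret single-facility ordered median location problems on networks. INFORMS J. Comput. 21, 77–87 (2009)
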